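# The Variational Gaussian Fixed Point Certifies Its Own Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference in Latent Gaussian Models (LGM) returns a Gaussian, characterized by a fixed-point (FP) equation, and a lower bound on the log marginal likelihood. It does not report how accurate either one is. This paper shows that for log-concave likelihoods the error can be bounded from the FP alone. First, for every log-concave posterior in every dimension, the gap of the variational bound is at most 3/2 times the variance of the log importance weight under the fitted Gaussian. No smoothness, strong concavity or sample size assumption is needed. Second, for logistic, probit and Poisson likelihoods the same variance bounds the gap from below, with a factor that has no explicit dependence on the dimension. Third, the gap of any log-concave LGM is at most a weighted sum of one-dimensional gaps, and this reduction is sharp.

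## 1 INTRODUCTION

Latent Gaussian Models combine a Gaussian prior on $w\in\mathbb R^d$ with $n$ site potentials:

$$w\sim\mathcal N(\mu,\Sigma),\qquad f_i=h_i^Tw,\qquad p(\text{data}|w)=\prod_i e^{-\ell_i(f_i)}. \tag{1}$$

Taking the $h_i$ to be feature vectors gives generalized linear models. Taking them to be coordinate vectors, with $\Sigma$ a kernel matrix, gives Gaussian processes (GP). The $\ell_i$ are convex for the logistic, probit, Poisson and Laplace likelihoods.

Write $U(w)=-\log p(w,\text{data})$. The marginal likelihood is $Z=\int e^{-U}$ and the posterior is $p_*=e^{-U}/Z$. For $q=\mathcal N(m,V)$, let $\omega=-U-\log q$ be the log importance weight. The variational lower bound (VLB) and its gap are

$$\mathrm{VLB}=E_q\,\omega,\qquad G=\log Z-\mathrm{VLB}=d_{KL}(q\|p_*). \tag{2}$$

Much is known about maximizing the VLB. Opper & Archambeau (2009) described the optimal covariance, and Challis & Barber (2013) proved concavity in its Cholesky factor. Sheth & Khardon (2016) studied the update $V\leftarrow T(V)$, whose fixed point is that covariance, and gave conditions on the sites under which it converges or enters a two-cycle. Sun et al. (2025) analyze the related natural gradient method. These results say when the optimum is reached. They leave open how large $G$ is there, which determines whether the fitted posterior, or a model comparison based on the VLB, can be trusted.

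Existing answers are of three kinds. Perturbative bounds, such as those of Katsevich & Rigollet (2024), require control of higher derivatives and $d^2\lesssim n$. Bounds based on moments of $e^\omega$ (Dieng et al., 2017; Huggins et al., 2020) avoid these assumptions, but the moments are hard to estimate and often infinite. For logistic sites, $E_qe^{2\omega}=\infty$ unless $\Sigma\preceq2V$. The log-Sobolev inequality, used for mean-field inference by Lacker et al. (2024), needs strong concavity. In an LGM it loses the ratio of prior to posterior variance.

This paper is motivated by a heuristic of Salimans & Knowles (2013), who treat $\omega$ as normal and obtain $G\approx\frac12\mathrm{Var}_q\,\omega$. Dehaene (2019) studied the same estimate for the Laplace approximation of nearly Gaussian posteriors. Since $Z=E_qe^\omega$, a guarantee of this type has to control an exponential moment by a variance, which is impossible in general. We show that log-concavity and the FP equation together make it possible.

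There are three results. The first is that the optimal Gaussian for any log-concave posterior satisfies

$$E_q\,\omega\;\le\;\log Z\;\le\;E_q\,\omega+\tfrac32\mathrm{Var}_q\,\omega. \tag{3}$$

To our knowledge, (3) was not known with any universal constant. The second is a converse for standard likelihoods, so that the variance determines the order of $G$. The third is a sharp bound on $G$ by one-dimensional integrals, which has a closed form for Poisson sites.

## 2 FIXED POINTS AND RESIDUALS

This section collects standard facts. Unless stated otherwise, $U$ is any finite convex function with $Z<\infty$. We assume $U\in L^2(q)$, since the variance in (3) is otherwise infinite. For an LGM we assume that $h_i\neq0$ and that each $\ell_i(f_i)$ is convex and square integrable. The letters $c,C$ denote positive absolute constants.

Let $g=E_q\nabla U$ and $T(V)^{-1}=E_q\nabla^2U$. For nonsmooth $U$ these mean the first two derivatives of $E_qU$ with respect to $m$. Square integrability makes the VLB differentiable at $q$, with

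$$\frac{\partial\mathrm{VLB}}{\partial m}=-g,\qquad\frac{\partial\mathrm{VLB}}{\partial V}=\tfrac12\left(V^{-1}-T(V)^{-1}\right).$$

We call $q$ an FP if $g=0$ and $V=T(V)$. The optimal Gaussian is an FP.

For an LGM put $m_i=h_i^Tm$, $v_i=h_i^TVh_i$ and $\gamma_i(t,v)=\partial_t^2E_{\mathcal N(t,v)}\ell_i$. Writing $\gamma_i=\gamma_i(m_i,v_i)$ recovers the operator of Sheth & Khardon (2016):

$$T(V)=\Big(\Sigma^{-1}+\sum_i\gamma_ih_ih_i^T\Big)^{-1}.$$

Their Condition 1, that $\gamma_i(t,v)\ge0$ everywhere, is convexity of $\ell_i$. With $a_i=V^{1/2}h_i$ and $Q=V^{1/2}\Sigma^{-1}V^{1/2}$, the equation $V=T(V)$ becomes

$$Q+\sum_i\gamma_ia_ia_i^T=I. \tag{4}$$

From now on we regard $U$ and $p_*$ as functions of $x=V^{-1/2}(w-m)$, which leaves $G$ unchanged. We write $E$ for expectation under the standard normal density $\nu$, and $\|\cdot\|$ for the Frobenius norm.

Let $U=\sum_{k\geq0} U_k$ be the orthogonal Hermite expansion by degree, and let $s_k=EU_k^2$. A function $F$ of pure Hermite degree $k$ satisfies

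$$x^T\nabla F-\Delta F=kF,\qquad E|\nabla F|^2=kEF^2,\qquad E\|\nabla^2F\|^2=k(k-1)EF^2. \tag{5}$$

The operator $P_uF(x)=E_\xi F(ux+\sqrt{1-u^2}\,\xi)$, with $\xi$ standard normal, multiplies the component of degree $k$ by $u^k$. It preserves convexity, and for $0<u<1$ it maps $L^2$ into smooth functions (see Nourdin & Peccati, 2012).

The low-degree components are $U_1=b^Tx$ and $U_2=\frac12(x^TMx-\operatorname{tr}M)$, where $b=V^{1/2}g$ and $M=V^{1/2}T(V)^{-1}V^{1/2}$. Define the residual and its variance by

$$r=\sum_{k\ge3}U_k,\qquad R=Er^2=\sum_{k\ge3}s_k.$$

At an FP we have $b=0$ and $M=I$. Therefore

$$\omega=\mathrm{VLB}-r,\qquad \mathrm{Var}_q\,\omega=R,\qquad G=\log Ee^{-r}. \tag{6}$$

In an LGM, $R$ is a sum of $n^2$ bivariate Gaussian integrals. Explicitly, with $c_{ij}=h_i^TVh_j$ and $k\geq 3$,

$$s_k=\frac1{k!}\sum_{i,j}\partial_t^{k-2}\gamma_i(m_i,v_i)\;\partial_t^{k-2}\gamma_j(m_j,v_j)\;c_{ij}^k. \tag{7}$$

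## 3 ANALYSIS

The analysis evaluates the FP operator at Gaussians narrower than $q$. For $0<u<1$ let $H_u(x)=u^{-2}\nabla^2P_uU(x)$. This is the expected Hessian of $U$ under $\mathcal N(ux,(1-u^2)I)$. Define

$$A(x)=\int_0^1H_u(x)\,du=\sum_{k\ge2}\frac{\nabla^2U_k(x)}{k-1}. \tag{8}$$

The series converges in $L^2$ by (5), and $EA=M$. We only need cases with $M\succ0$. Convexity gives $H_u\succeq0$. Moreover $H_u=P_{u/u'}H_{u'}$ for $u<u'<1$, and this averaging has a positive kernel, so $H_u$ and $A$ are positive definite.

We first control the determinant of $A$. Let $\varphi(\lambda)=\lambda-1-\log\lambda$.

**Proposition 1** *If $M\succ0$ then $\log\det A$ is integrable and*

$$\log\det M-E\log\det A\le\frac1{\lambda_{\min}(M)^2}\sum_{k\ge3}\frac{k}{2(k-2)}\,s_k.$$

**Proof:** A second moment does not by itself control eigenvalues near zero. The additional fact we use is

$$uP_uA=\int_0^uH_t\,dt\preceq A\qquad(0<u<1). \tag{9}$$

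Put $\tilde A=M^{-1/2}AM^{-1/2}$. Since $E\tilde A=I$, the quantity to be bounded is $E\operatorname{tr}\varphi(\tilde A)$. By (9), $uI-\tilde A\preceq u(I-P_u\tilde A)$. Eigenvalues are monotone in this order, so

$$\operatorname{tr}(uI-\tilde A)_+^2\le u^2\|P_u\tilde A-I\|^2, \tag{10}$$

where $(\cdot)_+$ is the positive part.

Next, for every $\lambda>0$,

$$\varphi(\lambda)\le\tfrac12(\lambda-1)^2+\int_0^1(u-\lambda)_+^2\,\frac{du}{u^3}. \tag{11}$$

Direct integration gives equality for $\lambda\le1$. For $\lambda\ge1$ the inequality follows from $\varphi''\le1$.

Let $\tilde A_j$ be the Hermite component of degree $j$. Applying (11) to each eigenvalue and using (10) gives

$$E\operatorname{tr}\varphi(\tilde A)\le\sum_{j\ge1}\Big(\tfrac12+\int_0^1u^{2j-1}du\Big)E\|\tilde A_j\|^2=\sum_{j\ge1}\frac{j+1}{2j}E\|\tilde A_j\|^2.$$

Finally, (5) and (8) give $E\|\tilde A_j\|^2\le\lambda_{\min}(M)^{-2}\frac{k}{k-1}s_k$ with $k=j+2$. ■

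We next show that the same determinant bounds the gap. The argument follows the transport method of Cordero-Erausquin (2002).

**Proposition 2** *(1) If $q$ is an FP then $G\le-E\log\det A$. (2) In an LGM, every Gaussian $q$ satisfies $G\le\frac12g^T\Sigma g+\operatorname{tr}M-d-E\log\det A$.*

**Proof:** Take $Q=0$ in case (1) and $Q=V^{1/2}\Sigma^{-1}V^{1/2}$ in case (2). In both cases $U-\frac12x^TQx$ is convex.

We start by smoothing. For $0<\rho<1$ let $U^\rho=U_0+\rho^{-2}P_\rho(U-U_0)$. This preserves $U_0$, $M$ and the convexity just noted. It replaces $b$ by $b/\rho$ and $A$ by $P_\rho A$.

The function $e^{-U^\rho}$ is integrable. This is clear in case (2). In case (1), failure of integrability would make the convex function $U^\rho$ non-increasing along some direction $e$. Then $E\partial_eU^\rho=0$ would force $\partial_eU^\rho\equiv0$, contradicting $M=I$.

As $\rho\to1$ we have $U^\rho\to U$ in $L^2$, so Fatou's lemma along a subsequence gives $G\le\liminf G^\rho$. By (9), $\rho P_\rho A$ increases to $A$. Monotone convergence and Proposition 1 then give $E\log\det P_\rho A\to E\log\det A$. It therefore suffices to treat $U^\rho$. We drop the superscript, so that $U$ and $A$ are smooth with derivatives in $L^2$.

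By Brenier (1991) and McCann (1997), there is a convex function $\chi$ whose gradient $\Phi$ maps $\nu$ to $p_*$ and satisfies

$$\nu(x)=p_*(\Phi(x))\det B(x)\quad\text{almost everywhere}.$$

Here $B$ is the absolutely continuous part of the positive semi-definite matrix measure $D^2\chi$. Since $p_*$ is log-concave, $\Phi\in L^2$ and $U(\Phi)$ is integrable. Hence

$$G=E\left[U(x)-U(\Phi(x))+\log\det B(x)\right]. \tag{12}$$

Applying the first identity in (5) to each coordinate of $\nabla U_k$ shows that $Ax-\operatorname{div}A=\nabla U-b$. Take smooth compactly supported cutoffs $0\le\zeta_j\le1$ with $\zeta_j\to1$ and $|\nabla\zeta_j|\le1/j$. Since $A\succeq0$,

$$E[\zeta_j\operatorname{tr}(AB)]\le\int\zeta_j\nu\,\langle A,D^2\chi\rangle=E[\zeta_j(\nabla U-b)^T\Phi]-E[\nabla\zeta_j^TA\Phi].$$

Letting $j\to\infty$ gives

$$E\operatorname{tr}(AB)\le E[(\nabla U-b)^T\Phi]. \tag{13}$$

By convexity,

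$$U(x)-U(\Phi)\le\nabla U(x)^T(x-\Phi)-\tfrac12(\Phi-x)^TQ(\Phi-x).$$

Insert this in (12), and use (13), $E[x^T\nabla U]=\operatorname{tr}M$ and Jensen's inequality. With $y=E\Phi$ we obtain

$$G\le\operatorname{tr}M+\left(-b^Ty-\tfrac12y^TQy\right)+E[\log\det B-\operatorname{tr}(AB)].$$

The middle term is zero in case (1). In case (2) it is at most $\frac12b^TQ^{-1}b=\frac12g^T\Sigma g$. For the last term, $\operatorname{tr}\varphi(A^{1/2}BA^{1/2})\ge0$ gives $\log\det B-\operatorname{tr}(AB)\le-d-\log\det A$. ■

The two propositions yield the main result.

**Theorem 1** *(1) For any log-concave posterior and any FP $q$,*

$$d_{KL}(q\|p_*)\le\sum_{k\ge3}\frac k{2(k-2)}\,s_k\le\frac32\mathrm{Var}_q\,\omega.$$

*(2) For an LGM and an arbitrary Gaussian $q$, let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $VT(V)^{-1}$. Then*

$$d_{KL}(q\|p_*)\le\tfrac12g^T\Sigma g+\sum_j\varphi(\lambda_j)+\frac{3R}{2\lambda_1^2}.$$

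**Proof:** Combine Propositions 1 and 2 with (6), noting that $k/(2(k-2))\le3/2$ for $k\ge3$. ■

The weight $k/(2(k-2))$ tends to the heuristic value $\frac12$ and has a pole at $k=2$. The equation $V=T(V)$ removes exactly that component from $\omega$.

The matrix (8) comes from a standard construction in Stein's method (Nourdin & Peccati, 2012). Ledoux et al. (2015) bound relative entropy by a Stein matrix of the non-Gaussian measure, which here would require posterior expectations. Paouris & Valettas (2018) control the lower tail of a convex function of a Gaussian by its variance. That result does not apply to $r$, whose Hessian has mean zero.

We next give two conditions, each sufficient for a converse.

**Condition A:** $U$ is $C^2$ and $\nabla_w^2U\preceq KV^{-1}$ everywhere.

**Condition B:** the model is an LGM with $\ell_i(f)=\alpha_ie^f+\text{affine}$ and $\alpha_i>0$.

**Theorem 2** *Let $q$ be an FP. (1) Under Condition A, $R/(2K)\le G\le\frac32R$. (2) Under Condition B, with $\delta=\max_iv_i$, we have $ce^{-7\delta}R\le G\le\frac32R$, where*

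$$R=\sum_{i,j}\gamma_i\gamma_j\left(e^{c_{ij}}-1-c_{ij}-\tfrac12c_{ij}^2\right). \tag{14}$$

**Proof:** The upper bounds are Theorem 1, and (14) follows from (7).

For the lower bounds, let $\psi\in C^2$ have a bounded Hessian and no Hermite components of degree below three. If $I-t\nabla^2\psi$ is uniformly positive definite, then $\Phi=x-t\nabla\psi$ is a diffeomorphism. For this map and $B=\nabla\Phi$, (12) holds with "$\ge$", because the difference is the KL divergence from the image of $\nu$ to $p_*$. Writing $D(x,y)=U(x+y)-U(x)-\nabla U(x)^Ty$ and using $E\Delta\psi=0$, we get

$$G\ge t\sum_{k\geq3} kE[U_k\psi_k]-ED(x,-t\nabla\psi)-E\operatorname{tr}\varphi(I-t\nabla^2\psi). \tag{15}$$

We bound the last term using $\varphi(\lambda)\le(\lambda-1)^2/(2\min(1,\lambda))$.

For (1), note that $M=I$ forces $K\ge1$. Choose $\psi=\sum_{k\ge3}U_k/k$ and $t=1/K$. Then

$$\nabla^2\psi=\int_0^1u(H_u-I)\,du$$

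lies between $-\frac12I$ and $\frac{K-1}2I$, so $I-t\nabla^2\psi\succeq I/K$. By (5), the two subtracted terms in (15) total at most

$$\tfrac12Kt^2E\left(|\nabla\psi|^2+\|\nabla^2\psi\|^2\right)=\tfrac12Kt^2R.$$

The first term is $tR$. Thus $G\ge R/(2K)$.

For (2), we may replace $\delta$ by $\max(\delta,1)$ at the cost of changing $c$. We have

$$U=\tfrac12x^TQx+\sum_j\gamma_je^{a_j^Tx-v_j/2}+\text{affine},\qquad s_k=\frac1{k!}\sum_{i,j}\gamma_i\gamma_jc_{ij}^k\quad(k\geq3).$$

Since $|c_{ij}|\le\delta$,

$$s_k\le\frac{24\,\delta^{k-4}}{k!}s_4\quad(k\ge4),\qquad R\le e^\delta(s_3+s_4). \tag{16}$$

Let $\beta=1/(2\delta)$ and $\epsilon_k=\operatorname{Re}[(1+\mathrm i)\mathrm i^k]\in\{\pm1\}$, and choose $\psi=\sum_{k\ge3}\epsilon_k\beta^kU_k$. Summing the Hermite series gives

$$\nabla^2\psi=\beta^2\sum_j\gamma_ja_ja_j^T\left[1-e^{\beta^2v_j/2}\left(\cos(\beta a_j^Tx)-\sin(\beta a_j^Tx)\right)\right].$$

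By (4), this matrix has operator norm at most $3\beta^2\le1$. Since $\epsilon_3=\epsilon_4=1$, (16) gives

$$\sum_{k\ge3}k\epsilon_k\beta^ks_k\ge3\beta^3s_3+\beta^4s_4\Big(4-\sum_{k\ge5}\frac{24\cdot2^{4-k}}{(k-1)!}\Big)\ge3\beta^4e^{-\delta}R.$$

Now let $0<t\le\frac12$ and $\theta_j=a_j^T\nabla\psi$. Then

$$D(x,-t\nabla\psi)\le\tfrac12t^2\Big(|\nabla\psi|^2+\sum_j\gamma_je^{a_j^Tx+|\theta_j|}\theta_j^2\Big).$$

A centered $L$-Lipschitz function $F$ of a standard Gaussian satisfies $Ee^F\le e^{L^2/2}$. Both $a_j^Tx$ and $\theta_j$ are centered and $\sqrt\delta$-Lipschitz, so $Ee^{2a_j^Tx+2|\theta_j|}\le2e^{8\delta}$. The hypercontractive inequality $\|P_{1/\sqrt3}F\|_{L^4}\le\|F\|_{L^2}$, together with (4) and (5), gives

$$\sum_j\gamma_j\|\theta_j\|_{L^4}^2\le\sum_{k\ge3}3^{k-1}\beta^{2k}\sum_j\gamma_jE(a_j^T\nabla U_k)^2\le\sum_{k\ge3}k\,3^{k-1}\beta^{2k}s_k\le CR.$$

Also $E|\nabla\psi|^2+E\|\nabla^2\psi\|^2=\sum_{k\geq3} k^2\beta^{2k}s_k\le CR$. By Cauchy–Schwarz, (15) becomes

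$$G\ge\left(3\beta^4e^{-\delta}t-Ce^{4\delta}t^2\right)R.$$

Take $t$ to be a small absolute multiple of $\beta^4e^{-5\delta}$. This gives $G\ge c\,\delta^{-8}e^{-6\delta}R$, which implies the claim. ■

The last theorem uses (4) in a different way, as the hypothesis of the geometric Brascamp–Lieb inequality. Barvinok & Rudelson (2021) used that inequality at the analytic center of a polyhedron to bound its volume. Bouchard & Lakshminarayanan (2015) bounded $Z$ by Hölder's inequality.

Let $\tau_i=\gamma_iv_i$, so that $\sum_i\tau_i\le d$ by (4). Sites with $\tau_i=0$ are affine and can be ignored. Let $r_i(z)$ be the part of $\ell_i(m_i+\sqrt{v_i}z)$ of Hermite degree at least three, and put

$$W_i(z)=\tfrac12z^2+r_i(z)/\tau_i=\ell_i(m_i+\sqrt{v_i}z)/\tau_i+\text{affine}.$$

The Gaussian term cancels, so $W_i$ is convex. It has $\mathcal N(0,1)$ as an FP, and $e^{-W_i}$ is integrable by the argument in Proposition 2. Let $G_i$ be the gap of this one-dimensional problem.

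**Theorem 3** *At an FP of an LGM, (1) $G\le\sum_i\tau_iG_i$. (2) Under Condition B, $G\le\frac1{12}\sum_i\gamma_iv_i^2$. (3) If $|\ell_i'''|\le\ell_i''$ for all $i$, as for logistic sites, then $G\le\frac16\sum_i\gamma_iv_i^2$.*

**Proof:** The Gaussian form of the inequality (Ball, 1989) states that

$$E\prod_iF_i(u_i^Tx)^{\tau_i}\le\prod_i(EF_i)^{\tau_i}$$

for $F_i\ge0$ and unit vectors with $\sum_i\tau_iu_iu_i^T=I$. Take $u_i=a_i/\sqrt{v_i}$ and $F_i=e^{-r_i/\tau_i}$. By (4), the decomposition of $I$ is completed by the eigenvectors of $Q$, for which we take $F=1$. Since $r=\sum_ir_i(u_i^Tx)$, part (1) follows from (6).

For (2), put $a=1/v_i$ and $f=\sqrt{v_i}z-v_i/2$. Up to a constant, $W_i=a(e^f-f)$. Direct integration and Stirling's bound give

$$G_i=\log\Gamma(a)-(a-\tfrac12)\log a+a-\tfrac12\log2\pi\le\frac1{12a}.$$

For (3), $\log W_i''$ is $\sqrt{v_i}$-Lipschitz. Hence $H_u=P_uW_i''$ has mean one and a $u\sqrt{v_i}$-Lipschitz logarithm, which gives $-E\log H_u\le u^2v_i/2$. Proposition 2 and Jensen's inequality yield $G_i\le-\int_0^1E\log H_u\,du\le v_i/6$. ■

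### 3.1 Applicability of the Bounds

Theorem 1 covers nonsmooth sites such as the Laplace likelihood. It also covers log-concave models outside (1), such as softmax regression. Part (2) applies at every iterate of an optimizer, so exact convergence is not required. It applies equally to diagonal covariances, and to the sparse GP approximation $q(w)p(f|w)$ whenever this is a nondegenerate Gaussian on all latent values.

**Remark 1** *Condition A holds with $K=\lambda_{\max}(Q+\kappa\sum_ia_ia_i^T)$, where $\kappa=\frac14$ for logistic sites and $\kappa=1$ for probit sites. Condition B holds for the Poisson, exponential and stochastic volatility likelihoods, after absorbing a sign or scale into $h_i$. These are the three likelihoods for which Sheth & Khardon (2016) verify their monotonicity condition.*

Under Condition A, $R$ can also be estimated by sampling at the FP, with a sample size that does not involve $d$. To see this, let $X_t$ be a Brownian motion and write $r(X_1)=\int_0^1Y_t^TdX_t$, where $Y_t=E[\nabla r(X_1)|X_t]$. Then $Y_t$ is $K$-Lipschitz in $X_t$ and $\int_0^1 E|Y_t|^2dt=R$. The Burkholder–Davis–Gundy inequality and Gaussian concentration give

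$$\|r\|_{L^4}^2\le C\int_0^1\|Y_t\|_{L^4}^2\,dt\le C(R+K^2).$$

The sample variance of $N$ log weights therefore has standard deviation $O((R+K^2)/\sqrt N)$.

A small $R$ also certifies $m$ and $V$, with an error nearly linear in $R$ rather than in $\sqrt R$.

**Corollary 1** *For any log-concave posterior and any FP with $0<R\le1/100$,*

$$|V^{-1/2}(E_{p_*}w-m)|\le CR\log\tfrac1R,\qquad\|V^{-1/2}\mathrm{Cov}_{p_*}(w)V^{-1/2}-I\|_{\rm op}\le CR\log^2\tfrac1R.$$

**Proof:** By (6), $p_*=e^{-r-G}\nu$. The measure $\sigma=(e^{-r-G}-1+r+G)\nu$ is nonnegative, has mass $G$, and is at most $p_*+(|r|+G)\nu$.

Fix a unit vector $e$ and put $z=e^Tx$, $F_1=z$ and $F_2=z^2-1$. Since $r$ is orthogonal to quadratics, $E_{p_*}F_j=\int F_j\,d\sigma$. Thus, for $L\ge2$,

$$|E_{p_*}F_j|\le L^jG+E_{p_*}\big[|F_j|1_{|z|>L}\big]+(\sqrt R+G)\,\|F_j1_{|z|>L}\|_{L^2(\nu)}.$$

Theorem 1 and Pinsker's inequality give $p_*(|z|\le2)\ge0.8$. Borell's lemma for log-concave measures then gives $p_*(|z|>2s)\le2^{-s}$ for $s\ge1$. With $L=C\log(1/R)$ both tail terms are at most $R$. Use $G\le\frac32R$ and maximize over $e$. ■

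### 3.2 Discussion: Accuracy and the Speed of FP

The bounds connect the accuracy of the approximation to the convergence of the FP method. Consider the joint natural gradient update with step size one, $(m,V)\leftarrow(m-T(V)g,\;T(V))$, which Sheth & Khardon (2016) found to be unreliable in some experiments.

Work in the standardized coordinates of an FP, and write $V=I+\sqrt2S$ and $\mathcal T_k=E\nabla^kU$. To first order, the update is the symmetric linear map

$$J(m,S)=-\left(\tfrac1{\sqrt2}\mathcal T_3[S],\ \tfrac1{\sqrt2}\mathcal T_3[m]+\tfrac12\mathcal T_4[S]\right).$$

Its eigenvalues $\eta_j$ are the local convergence factors. Since $s_k=\|\mathcal T_k\|^2/k!$,

$$\sum_j\eta_j^2=\|\mathcal T_3\|^2+\tfrac14\|\mathcal T_4\|^2=6(s_3+s_4).$$

Under Condition B, Theorem 2 and (16) therefore give

$$ce^{-7\delta}\sum_j\eta_j^2\;\le\;d_{KL}(q\|p_*)\;\le\;\tfrac14e^\delta\sum_j\eta_j^2.$$

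For Poisson models with bounded marginal variances, the variational error is thus, up to constants, the sum of the squared convergence factors of the update. This includes every Poisson GP with a bounded kernel, for any $n$, because $V\preceq\Sigma$.

## 4 EXAMPLES

We use explicit examples to examine the constants and the assumptions.

**The constant in (3).** For $U=\sqrt{\pi/2}\,|x|$ the FP is $\mathcal N(0,1)$. Here $G=\frac12-\log\frac\pi2\approx0.0484$ and $R=\frac{\pi-3}2\approx0.0708$. The heuristic $R/2$ is therefore not an upper bound, and the best universal constant lies between $0.68$ and $1.5$.

**One count.** Take $U=e^f-yf$, a Poisson site with a flat prior, to which the proofs apply with $Q=0$. Then $v=1/y$ and $\tau=1$. Theorem 3(1) is an equality, both here and for products of such models. As $y\to\infty$ we have $G\sim v/12$, so the constant $\frac1{12}$ is optimal. As the real parameter $y\to0$ we have $R\sim e^v/v^2$ while $G\le v/12$. Exponential dependence on $\delta$ in Theorem 2(2) is therefore necessary.

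**High dimension.** Under Condition B, (4) gives $\sum_{i,j}\gamma_i\gamma_jc_{ij}^2\le d$. Theorem 1 and (14) then imply

$$G\le\tfrac14e^\delta\Big(\sum_i\gamma_i^2v_i^3+d\max_{i\ne j}|c_{ij}|\Big).$$

Suppose the fit has $\gamma_i=O(1)$, $v_i=O(d/n)$, and correlations $O(d^{-1/2})$ between distinct sites. Then $G\to0$ whenever $d=o(n^{2/3})$. The certificate can thus be informative well beyond the range $d^2\lesssim n$.

**The FP is needed.** For $U=\sqrt{\varepsilon^2+w^2}$ the Laplace approximation is $\mathcal N(0,\varepsilon)$. As $\varepsilon\to0$, its log weight has variance tending to $\frac12$ while its gap diverges. No version of (3) holds for the Laplace approximation.

**Log-concavity is needed.** Let $r$ be the part of $-\varepsilon^{-1/4}1_{[0,\varepsilon]}(x)$ of degree at least three, and let $U=\frac12x^2+r$. Then $\mathcal N(0,1)$ is an FP and $R=O(\sqrt\varepsilon)$. However, $G\ge\varepsilon^{-1/4}+\log\varepsilon-O(1)$, which diverges.

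## 5 CONCLUSIONS

For a log-concave posterior, the mean and variance of the log weight at the variational FP give an interval that contains the log marginal likelihood. The interval is valid in every dimension. For the likelihoods in Theorem 2 its width is comparable to the true gap, with factors determined by the fit. When it is narrow, it also certifies the posterior mean and covariance.

Two questions remain open. The first is the best constant in (3), and in particular whether it is at most one. The second is whether a similar bound holds for non-Gaussian variational families that are closed under affine maps. Our proof uses the Gaussian form of $q$ to obtain a positive definite matrix $A$, and a replacement for that step would be needed.
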